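# The Query Complexity of Decision-Based $\ell_\infty$ Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-based attack sees only the labels that a classifier predicts. We determine how many labels it needs, against an arbitrary classifier on $[0,1]^d$, to compete with a white-box attack in $\ell_\infty$-distance. The benchmark is the white-box vulnerability that remains after the defender relabels a set of small constant volume. For inputs of bounded density, matching this benchmark within a constant factor in perturbation size takes $\exp(\widetilde\Theta(d^{1/4}))$ queries in the worst case. More generally, we determine the exponent for all radii up to a factor $O(\log d)$. The upper bound comes from a new attack that solves a maximum-flow problem locally. The lower bound comes from a random forest on which one signed-gradient step succeeds for 99% of inputs. Every attack with polynomially many label queries succeeds for at most 1%, even with a radius larger by a factor of order $\sqrt d/\log^2 d$.

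## I. Introduction

An adversarial example is a slightly modified input on which a classifier changes its decision [1]. The difficulty of finding one depends on what the attacker can see. A white-box attacker has the model, a score-based attacker has its real-valued outputs, and a decision-based attacker has only the predicted label [2].

Chen, Jordan and Wainwright [3] introduced HopSkipJumpAttack, a decision-based attack for the $\ell_2$- and $\ell_\infty$-distances. In their experiments it often approaches white-box performance under both distances, even on defended models, and they recommend it as a first test of new defenses. Their convergence analysis is local and concerns smooth models in $\ell_2$. It leaves open the question behind that recommendation: *if a classifier withstands every attack that uses $Q$ labels, how robust must it be?*

We answer this question for $\ell_\infty$, with no assumption on the classifier. One qualification is unavoidable. A classifier can have adversarial examples near every input, all lying in a null set that no query will find. We therefore ask the attack to expose only those vulnerabilities that cannot be repaired by relabeling a set of small volume.

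Our contributions are as follows.

- We give an attack that matches this benchmark within a constant factor in radius, using $\exp(O(d^{1/4}\log d))$ queries. To our knowledge, no subexponential bound was known.
- We prove that $\exp(\Omega(d^{1/4}))$ queries are necessary, even for adaptive attacks with unlimited computation.
- We determine the whole trade-off. To match white-box radius $r$ using radius $\rho$, the logarithm of the number of queries must be, and need only be, about $(\min\{1,r\sqrt d\}/\rho)^{1/2}$.

**Roadmap.** Section II reviews earlier work. Section III states the main theorem and recasts an attack as a flow. Section IV computes the flow from labels, and Section V constructs the hard classifier. Section VI discusses limitations. Proofs are in the Appendix.

## II. Related work

### A. Decision-based attacks

Practical attacks include [2], [3] and, for $\ell_\infty$, [4], [5]. We know of no guarantee comparing such an attack with white-box attacks on arbitrary classifiers.

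Nelson et al. [6] proved an exponential lower bound for approximating the smallest $\ell_\infty$-perturbation of one worst-case input within a factor below two. Our lower bound holds for typical inputs and polynomial factors, and it survives repair. Ashtiani et al. [7] studied black-box certification. Głuch and Urbanke [8] asked how many queries are needed to match a white-box attacker. For two synthetic $\ell_2$ tasks they proved lower bounds linear in the sample size or the dimension.

The closest positive results concern computational concentration of measure. Polynomially many queries reach the worst-case concentration radius for product measures in Hamming distance [9] and for Gaussian measure in $\ell_2$ [10]. In $\ell_\infty$ that radius is a constant, as a threshold on one pixel shows. A useful guarantee must therefore depend on the classifier, as ours does. Our input model, bounded densities on the cube, is that of Shafahi et al. [11].

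### B. Flows and local computation

Duality between robustness and transport appears in [12]. Accelerated gradient descent was applied to maximum flow in [13], and evaluating an iterative algorithm at a single vertex is the method of Parnas and Ron [14]. We also borrow Petridis's argument for sumset inequalities [15], the sparsification of Alon and Roichman [16], and the interpolation of Dacorogna and Moser [17]. Our regularity estimate is a discrete Bochner-type identity.

The hard classifier is inspired by Talagrand's random DNF [18]. Similar constructions give lower bounds for non-adaptive tolerant testing of monotonicity [19], [20], and the exponent $d^{1/4}$ also appears in [20].

## III. An optimization framework

### A. The benchmark and the main result

Let $S\subseteq[0,1]^d$, $d\ge2$, be the Borel set on which the classifier returns a label desired by the attacker. A query reveals whether a chosen point lies in $S$. The input $x^\star$ is drawn from a known distribution $\mathcal D$. An attack *succeeds at radius $\rho$* if it returns $y\in S$ with $\|y-x^\star\|_\infty\le\rho$.

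Write $\mu$ for volume and $\operatorname{dist}$ for $\ell_\infty$-distance. Define the robust accuracy after repair by
$$
\mathrm{RA}_\delta(S,r):=\sup_{A:\ \mu(S\setminus A)\le\delta}\ \Pr\big[\operatorname{dist}(x^\star,A)>r\big].
$$
This is the probability that an optimal white-box attack of radius $r$ fails, once the defender has removed volume $\delta$ from $S$ in the best possible way.

**Theorem 1.** *Let $\Gamma:=\min\{1,r\sqrt d\}/\rho$.*

*(a) For all $\varepsilon,\delta\in(0,1)$ and $U\ge1$ there is a constant $C$ with the following property. If $\mathcal D$ has density at most $U$ and $\rho\ge Cr$, then some attack makes at most $d^{C(1+\sqrt\Gamma)}$ queries and satisfies, for every $S$,*
$$
\Pr[\text{failure at radius }\rho]\le \mathrm{RA}_\delta(S,r)+\varepsilon. \tag{1}
$$

*(b) For every $\eta\in(0,1)$ there are $c,\delta>0$ with the following property. If $\mathcal D$ is uniform, $\rho\ge r$ and $\Gamma\ge1/c$, then there is a random set $S$ with $\mathbb E\,\mathrm{RA}_\delta(S,r)\le\eta$ against which every attack making at most $e^{c\sqrt\Gamma}$ queries succeeds at radius $\rho$ with probability at most $\eta$.*

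Fix $\varepsilon\le1/2$ and a sufficiently small $\delta$, and let $Q^\star$ be the least number of queries that achieves (1) for uniform inputs. Taking $\eta=1/5$ in (b) gives
$$
c\sqrt\Gamma\ \le\ \log Q^\star\ \le\ C(1+\sqrt\Gamma)\log d
$$
whenever $\rho\ge Cr$ and $\Gamma\ge 1/c$. For $\rho=Cr$ and $r\le1/\sqrt d$, this says $Q^\star=\exp(\widetilde\Theta(d^{1/4}))$.

### B. Attacks as flows

Section IV-D reduces part (a) to a problem on the discrete torus $\mathbb Z_q^d$, where $q\ge4$ is even. On the torus, $\mu$, $\langle\cdot,\cdot\rangle$ and the $L^2$-norm $\|\cdot\|$ refer to the uniform probability measure.

We are given labels $f:\mathbb Z_q^d\to\{0,1\}$ and input weights $\nu:\mathbb Z_q^d\to[0,1]$. Both are invariant under each reflection $x_i\mapsto-1-x_i$. Fix $K\ge1$ and an integer radius $n\ge4\log(3d)$, and put $B_n:=\{-n,\dots,n\}^d$. The discrete benchmark is
$$
W:=\max_{A\subseteq\mathbb Z_q^d}\Big\{\langle\nu,1_{(A+B_n)^c}\rangle-K\langle f,1_{A^c}\rangle\Big\}\in[0,1].
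$$

A *flux* $v=(v_1,\dots,v_d)$ sends the amount $v_i(x)$ from $x$ to $x+e_i$. Set
$$
D_iu(x):=u(x+e_i)-u(x),\qquad \partial_iu(x):=u(x)-u(x-e_i),\qquad \operatorname{div}v:=\sum_i\partial_iv_i .
$$
Thus $\partial_i=-D_i^*$. If $\operatorname{div}v+h=0$, then $v$ changes the density $\nu$ into $\nu+h$. The mass left with the wrong label is $\langle\nu+h,1-f\rangle$.

Put $R:=4Kn$ and $\Lambda:=\min\{R\sqrt d,\,q\}$. We search in the box
$$
\mathcal C:=\{(v,h):\ |v_i|\le R\text{ for all }i,\ \ -\nu\le h\le Kf\},
$$
equipped with the Hilbert norm
$$
\|(v,h)\|_H^2:=\sum_i\|\partial_iv_i\|^2+\Lambda^{-2}\sum_i\|v_i\|^2+\|h\|^2 .
$$

**Theorem 2.** *There is $(v,h)\in\mathcal C$ such that*
$$
\operatorname{div}v+h=0,\qquad \langle\nu+h,1-f\rangle\le W,\qquad \|(v,h)\|_H^2\le3K^2 .
$$

The first two conclusions follow from max-flow min-cut duality, once we show that dilations of a minimum cut grow slowly. The third is independent of $d$, which is what makes a fast algorithm possible. It holds because, for the flux of least energy, the $d$ terms of the divergence have nonnegative pairwise inner products. See Appendix A.

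## IV. A decision-based algorithm based on local flows

### A. Sparse noise as a preconditioner

In the $H$-norm, the divergence can have operator norm of order $\sqrt d$. We reduce this by averaging over translations that move a few coordinates a long way. Fix $g\in[1,\sqrt d]$ and let $\theta:=\min\{1,gR/\Lambda\}$, so that $\theta\ge d^{-1/2}$.

**Theorem 3.** *There are $a^1,\dots,a^N\in\mathbb Z^d$, with $N=\lceil20d^2\log q\rceil$, such that $\frac1N\sum_j|a^j_i|\le2gR$ for every $i$, and the operator $Tu(x):=\frac1N\sum_ju(x+a^j)$ satisfies*
$$
\|T(\operatorname{div}v+h)\|^2\le\frac6\theta\,\|(v,h)\|_H^2\quad\text{for all }(v,h).
$$

The translations move each coordinate with probability $\theta$, by about $\Lambda$ steps. The proof is a Fourier computation, given in Appendix B.

### B. Computing the flow one site at a time

Fix $\varepsilon\in(0,1)$. We minimize over $\mathcal C$ the convex function
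$$
\Phi(v,h):=\frac3{\varepsilon^2}\|T(\operatorname{div}v+h)\|^2+\langle\nu+h,1-f\rangle+\frac{\varepsilon}{3K^2}\|(v,h)\|_H^2 .
$$
Let $(v,h)$ now denote the result of
$$
t:=\big\lceil15K\varepsilon^{-2}\theta^{-1/2}\big\rceil
$$
steps of accelerated projected gradient descent in the $H$-norm, started at zero. The iterates are exponentially long vectors, and we never store them. Each entry depends on polynomially many entries of the two previous iterates, so we compute it recursively when it is needed.

### C. Following the flow

We first undo the averaging. Join $0$ to $a^j$ by a lattice path with $|a_i^j|$ steps in direction $i$. Along this path, $h(x+a^j)-h(x)$ telescopes. A step in direction $i$ contributes $\pm\partial_i$ of a translate of $h$. Averaging over $j$ gives an explicit flux $v'$ with
$$
\operatorname{div}v'=Th-h,\qquad |v'_i|\le2KgR .
$$
The total flux $J:=Tv+v'$ therefore satisfies
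$$
|J_i|\le3KgR,\qquad \operatorname{div}J=e-h,\qquad\text{where } e:=T(\operatorname{div}v+h). \tag{2}
$$

For $s\in[0,1]$ let $\sigma_s:=\varepsilon+\nu+sh$, which is at least $\varepsilon$. During this time interval, a particle at $x$ jumps
$$
\text{to }x+e_i\text{ at rate }\frac{\max\{J_i(x),0\}}{\sigma_s(x)},\qquad
\text{to }x-e_i\text{ at rate }\frac{\max\{-J_i(x-e_i),0\}}{\sigma_s(x)}. \tag{3}
$$
Put $\lambda:=6KgR/\varepsilon$. The particle *fails* if it attempts more than $3\lambda$ jumps in some coordinate, in which case we stop it. It also fails if it ends at a site where $f=0$.

**Theorem 4.** *Simulating the particle requires at most $(dqKn/\varepsilon)^{O(t)}$ values of $f$. If $F(x)$ is its failure probability when started at $x$, then $\langle\nu,F\rangle\le W+5\varepsilon$.*

See Appendix C for the proof.

### D. The complete attack

Assume $r\le1$, since larger radii give the same benchmark. Set
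$$
K:=1/\delta,\qquad n:=\lceil4\log(3d)\rceil+1,\qquad C_0:=146K^2/\varepsilon .
$$
For $\rho\ge C_0r$, let $g:=\min\{\sqrt d,\ \rho/(C_0r)\}$.

Split the cube into $b^d$ equal boxes, where $b:=\max\{1,\lfloor\varepsilon/(2dr)\rfloor\}$. Then $\varepsilon/(4d)\le br\le1$. Split each box into $(q/2)^d$ equal cells, where $q:=2\lceil(n-1)/(br)\rceil$. The cell side $\ell$ satisfies
$$
r<n\ell\le2r,\qquad\text{and}\qquad q=O(d\log d/\varepsilon). \tag{4}
$$

For each cell, let $\nu$ be the average density of $\mathcal D$ on that cell divided by $U$. Draw $\lceil K/\varepsilon\rceil$ independent uniform points in the cell, and let $f=1$ if one of them lies in $S$. These points are drawn and queried on first use, and then remembered.

The coordinatewise folding $j\mapsto\min\{j,q-1-j\}$ maps $\mathbb Z_q^d$ onto the cells of a box. It is 1-Lipschitz, and it lifts $f$ and $\nu$ to reflection-invariant functions on the torus.

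> **Algorithm 1: FlowAttack**
>
> 1. Find the box and cell containing $x^\star$. Place a particle at a uniformly random preimage of that cell in $\mathbb Z_q^d$.
> 2. Run the process (3). At each visited site, compute $h$ and $J$ by unrolling the $t$ iterations, querying $f$ as needed.
> 3. If the particle does not fail, return a sampled point of $S$ in its final cell.

Appendix D shows that this attack satisfies Theorem 1(a).

## V. A classifier that attains the bound

The hard classifier is a forest of $L$ independent trees with linear tests at the leaves. It has parameters $k$, $m$ and $\tau$. Tree $j$ consists of three independent ingredients.

- It applies $k$ independent tests $1\{z_i>u\}$, with $i$ uniform in $\{1,\dots,d\}$ and $u$ uniform in $[0,1]$. Their outcomes form the *pattern* of $z$.
- It declares each of the $2^k$ patterns *active* independently with probability $m/L$. Let $V_j$ be the set of points whose pattern is active.
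- It has a uniform sign vector $w_j\in\{\pm1\}^d$, which defines $G_j(z):=d^{-1/2}\sum_iw_{j,i}(z_i-\frac12)$.

The target set is
$$
S_0:=\bigcup_{j=1}^L S_j,\qquad S_j:=V_j\cap\{G_j\ge\tau\}.
$$

A typical input lies in some $V_j$, and a step of size $O(1/\sqrt d)$ along $w_j$ takes it into $S_j$. An attacker who does not know $w_j$ faces two opposing constraints. A query at $\ell_1$-distance $ad$ from the input keeps the pattern with probability at most $e^{-ka}$. It raises $G_j$ by one with probability at most $e^{-1/(2a)}$. For every $a$, the product is at most $e^{-\sqrt{2k}}$. Taking $k$ of order $1/\rho$ keeps the remaining trees out of reach. Appendix E turns this into a proof of Theorem 1(b).

The same proof shows that one signed-gradient step [21] on the score $\max\{G_j(z):z\in V_j\}-\tau$ succeeds with probability at least $1-\eta$. So this model is broken by the simplest white-box attack while appearing robust to every efficient decision-based attack.

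## VI. Discussion

Theorem 1 says what resistance to decision-based attacks certifies. Suppose a classifier resists all $Q$-query attacks at radius $\rho$, with $Q\ge d^{2C}$. Then, after a small repair, it is robust to white-box attacks at a radius of order
$$
\rho\cdot\min\Big\{1,\ \frac{\log^2Q}{\sqrt d\,\log^2d}\Big\}.
$$
In the worst case this is optimal up to the factor $\log^2d$. The agreement between decision-based and white-box $\ell_\infty$ attacks observed in [3] therefore depends on the models tested. No attack with polynomially many queries can guarantee it in general.

Several limitations remain. FlowAttack is not a practical method. It assumes a known input distribution of bounded density, which natural images are unlikely to have. It loses a constant factor $O(U/(\varepsilon\delta^2))$ in radius, and our two exponents differ by a factor $\log d$. Finally, our forest makes it hard to enter a class of small constant volume. We do not know whether both directions between two classes can be made this hard at once.

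## Appendix: Proofs

### A. Proof of Theorem 2

**The network.** Give each torus edge capacity $R$ in both directions. Join a source to each site $x$ with capacity $\nu(x)$, and join $x$ to a sink with capacity $Kf(x)$. Let $\operatorname{Per}(A):=\sum_i\|D_i1_A\|_1$. After division by $q^d$, the cut with sink side $A$ has capacity
$$
\operatorname{cap}(A)=\langle\nu,1_A\rangle+K\langle f,1_{A^c}\rangle+R\operatorname{Per}(A).
$$

Fix a minimum cut $A$. A maximum flow consists of $0\le\alpha\le\nu$, $0\le\beta\le Kf$ and a flux $v$ with
$$
|v_i|\le R,\qquad \operatorname{div}v=\alpha-\beta,\qquad \langle\alpha,1\rangle=\operatorname{cap}(A).
$$
By averaging over reflections, we may take this flow to be reflection-invariant. Put $h:=\beta-\alpha$. Then $(v,h)\in\mathcal C$ and $\operatorname{div}v+h=0$. Since $\beta(1-f)=0$,
$$
\langle\nu+h,1-f\rangle\le\langle\nu-\alpha,1\rangle=\langle\nu,1_{A^c}\rangle-K\langle f,1_{A^c}\rangle-R\operatorname{Per}(A).
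$$
Because $\nu\le1$, the right side is at most $W$ provided that
$$
\mu\big((A+B_n)\setminus A\big)\le R\operatorname{Per}(A). \tag{5}
$$

**A minimum cut grows slowly.** For $A'\subseteq A$, the inequality $\operatorname{cap}(A)\le\operatorname{cap}(A')$ gives
$$
\operatorname{Per}(A)-\operatorname{Per}(A')\le\tfrac KR\,\mu(A\setminus A').
$$
Every translate $A_z=A+z$ has the same property. By submodularity of $\operatorname{Per}$, any set $E$ satisfies
$$
\operatorname{Per}(E\cup A_z)\le\operatorname{Per}(E)+\operatorname{Per}(A_z)-\operatorname{Per}(E\cap A_z)\le\operatorname{Per}(E)+\tfrac KR\,\mu(A_z\setminus E).
$$
Adding translates one at a time, we find that every union $E$ of $A$ with translates of $A$ obeys
$$
\operatorname{Per}(E)\le\operatorname{Per}(A)+\tfrac KR\,\mu(E\setminus A). \tag{6}
$$

Let $E_0:=A$ and $E_{j+1}:=E_j+\{0,\pm e_{i_j}\}$, with independent uniform directions $i_j$. Each new point is an endpoint of a boundary edge in direction $i_j$, so $\mu(E_{j+1}\setminus E_j)\le\|D_{i_j}1_{E_j}\|_1$. By (6), the numbers $u_j:=\mathbb E\,\mu(E_j\setminus A)$ satisfy
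$$
u_{j+1}\le u_j+\tfrac1d\big(\operatorname{Per}(A)+\tfrac KRu_j\big).
$$
Since $R=4Kn$, it follows that
$$
u_{2nd}\le\tfrac RK(e^{1/2}-1)\operatorname{Per}(A)\le\tfrac23R\operatorname{Per}(A).
$$
By Chernoff's bound, every direction is used at least $n$ times with probability at least $1-de^{-n/4}\ge2/3$. On that event $E_{2nd}\supseteq A+B_n$. This proves (5).

**Regularity.** Keep $h$, and replace $v$ by the unique minimizer of $\frac12\sum_i\|v_i\|^2$ subject to $\operatorname{div}v=-h$ and $|v_i|\le R$. The constraints are polyhedral, so the equality constraint has a Lagrange multiplier $\varphi$. Minimizing the Lagrangian over the box gives
$$
v_i=\operatorname{clip}_{[-R,R]}(D_i\varphi).
$$

Clipping is nondecreasing. Hence each of $D_jv_i(x)$ and $D_iv_j(x)$ is either zero or has the sign of $D_iD_j\varphi(x)$. The difference operators and their adjoints commute, so
$$
\langle\partial_iv_i,\partial_jv_j\rangle=\langle D_i^*v_i,D_j^*v_j\rangle=\langle D_jv_i,D_iv_j\rangle\ge0 .
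$$
Therefore
$$
\sum_i\|\partial_iv_i\|^2\le\|\operatorname{div}v\|^2=\|h\|^2\le K^2 .
$$

By uniqueness, $v$ is reflection-invariant as a flow. The $i$th reflection reverses each edge from $x_i=-1$ to $x_i=0$, so $v_i$ vanishes on those edges. Summing increments along each line in direction $i$ gives $\|v_i\|\le q\|\partial_iv_i\|$. Thus
$$
\sum_i\|v_i\|^2\le\min\{R^2d,\ q^2K^2\}\le K^2\Lambda^2 .
$$
Each of the three terms of $\|(v,h)\|_H^2$ is now at most $K^2$. ∎

### B. Proof of Theorem 3

For a frequency $\xi\in\frac{2\pi}q\mathbb Z_q^d$, put
$$
s_i:=|1-e^{\mathrm i\xi_i}|^2,\qquad \psi_i:=\frac{s_i}{s_i+\Lambda^{-2}},\qquad \psi:=\sum_i\psi_i\le d .
$$
By Cauchy–Schwarz,
$$
\big|\widehat{\operatorname{div}v}(\xi)+\hat h(\xi)\big|^2\le(1+\psi)\Big(\sum_i(s_i+\Lambda^{-2})|\hat v_i(\xi)|^2+|\hat h(\xi)|^2\Big).
$$
By Parseval's identity, it suffices to ensure that the multiplier $\hat T(\xi)=\frac1N\sum_je^{\mathrm i\xi\cdot a^j}$ satisfies $(1+\psi)|\hat T|^2\le6/\theta$ at every frequency.

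Choose $p\in(0,1)$ with $p/(1-p)^2=\Lambda^2$. Let $Y$ be the difference of two independent geometric variables with mass function $(1-p)p^j$, $j\ge0$. Then
$$
\mathbb EY^2=2\Lambda^2,\qquad \mathbb Ee^{\mathrm i\xi_iY}=\frac1{1+\Lambda^2s_i}=1-\psi_i .
$$
Draw all the coordinates $a_i^j$ independently, each as a copy of $Y$ with probability $\theta$ and as zero otherwise. Then
$$
0\le\mathbb E\hat T(\xi)=\prod_i(1-\theta\psi_i)\le e^{-\theta\psi}.
$$

Apply Hoeffding's inequality to the real and imaginary parts. Except with probability $4q^de^{-N/(4d)}<1/2$, we have $|\hat T-\mathbb E\hat T|\le d^{-1/2}$ at all frequencies. In that case
$$
(1+\psi)|\hat T|^2\le2(1+\psi)e^{-2\theta\psi}+\frac{2(1+d)}d\le5+\frac1{e\theta}\le\frac6\theta .
$$

Also $\mathbb E|a_i^j|\le\sqrt2\,\theta\Lambda$ and $\mathbb E|a_i^j|^2=2\theta\Lambda^2$. By Chebyshev's inequality, $\frac1N\sum_j|a_i^j|\le2\theta\Lambda\le2gR$ for all $i$, except with probability $6d/(N\theta)<1/2$. Some outcome therefore has both properties. ∎

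### C. Proof of Theorem 4

**Accuracy.** We use the following result [22, Theorem 4.4]. Let $\Phi$ be convex with $L_0$-Lipschitz gradient on a finite-dimensional Hilbert space, and let $z^\circ$ minimize it over a closed convex set $\mathcal C$. The accelerated iteration has the form
$$
z_{j+1}=\operatorname{Proj}_{\mathcal C}\big(z_j'-\nabla\Phi(z_j')/L_0\big),
$$
where $z_j'$ is a fixed linear combination of $z_j$ and $z_{j-1}$. Started at zero, it satisfies
$$
\Phi(z_t)-\Phi(z^\circ)\le2L_0\|z^\circ\|^2/(t+1)^2 .
$$

By Theorem 3 we may take $L_0=37/(\varepsilon^2\theta)$. The three terms of $\Phi$ are nonnegative on $\mathcal C$, and $\Phi(0)\le1$. Hence $\|z^\circ\|_H^2\le3K^2/\varepsilon$. Theorem 2 gives $\Phi(z^\circ)\le W+\varepsilon$. Our choice of $t$ then yields $\Phi(z_t)\le W+2\varepsilon\le3$, so
$$
\langle\nu+h,1-f\rangle\le W+2\varepsilon,\qquad\|e\|\le\varepsilon. \tag{7}
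$$

**Failure probability.** Consider first the process (3) without stopping. Let $\mathcal L_s$ be its forward generator and $P_{s,1}$ its evolution on densities from time $s$ to time $1$. By (2) and (3),
$$
\mathcal L_s\sigma_s=-\operatorname{div}J=h-e .
$$
Hence $\frac{d}{ds}\sigma_s=\mathcal L_s\sigma_s+e$, and Duhamel's formula gives
$$
\sigma_1=P_{0,1}\sigma_0+\int_0^1P_{s,1}e\,ds .
$$
The operators $P_{s,1}$ are positive $L^1$-contractions, and $\nu\le\sigma_0$. With (7), this gives
$$
\langle P_{0,1}\nu,1-f\rangle\le\langle\sigma_1,1-f\rangle+\|e\|_1\le W+4\varepsilon .
$$

The jump rate in each coordinate is at most $\lambda$, so its number of jumps is dominated by a Poisson variable of mean $\lambda$. Such a variable exceeds $3\lambda$ with probability at most $e^{-\lambda}$. Since $\lambda\ge n+1/\varepsilon$, stopping has probability at most $de^{-\lambda}\le\varepsilon$. Thus $\langle\nu,F\rangle\le W+5\varepsilon$.

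**Queries.** The $H$-norm and the box $\mathcal C$ split over the same blocks of variables. A block is either a single value $h(x)$ or the restriction of $v_i$ to one line in direction $i$. Projection onto $\mathcal C$ therefore acts separately on each block. So does the conversion of an $L^2$-gradient into an $H$-gradient.

The $L^2$-gradient of the first term of $\Phi$ is a multiple of $\partial_i^*T^*T(\operatorname{div}v+h)$ in the variable $v_i$, and of $T^*T(\operatorname{div}v+h)$ in the variable $h$. The other two terms act blockwise. Consequently the value of $z_{j+1}$ at one site depends on $z_j$, $z_{j-1}$ and $f$ at no more than
$$
\Delta:=2dq(d+1)N^2
$$
sites. By induction, $z_t(x)$ depends on at most $(3\Delta)^t$ values of $f$.

Evaluating $J$ at one site uses $z_t$ at no more than $N+2NdgR$ sites. The rates at one site use $J$ at $d+1$ sites. The particle visits at most $3\lambda d+1$ sites. All these factors are polynomial in $dqKn/\varepsilon$, which proves the bound. ∎

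### D. Proof of Theorem 1(a)

We prove (1) with $7U\varepsilon$ in place of $\varepsilon$, which suffices after rescaling $\varepsilon$.

**Radius.** The particle moves at most $3\lambda=72K^2gn/\varepsilon$ steps in each coordinate. By (4), the output is within distance $(3\lambda+1)\ell\le C_0gr\le\rho$ of $x^\star$.

**Queries.** We have $q/R\le q/(2n)\le1/(br)\le1/r$. Hence $\Lambda/R\le\min\{\sqrt d,1/r\}$, and so $1/\theta\le\max\{1,C_0\Gamma\}$. Thus $t=O(1+\sqrt\Gamma)$, with a constant depending on $\varepsilon$ and $\delta$. Theorem 4 and (4) give the stated number of queries.

**Failure probability.** Regard the sample points of all cells as drawn in advance. Given these points, Theorem 4 bounds the failure probability by $U(\overline W+5\varepsilon)$, where $\overline W$ is the average of $W$ over the boxes. It remains to show that
$$
\mathbb E\,\overline W\le \mathrm{RA}_\delta(S,r)/U+2\varepsilon. \tag{8}
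$$

For each box, take a set attaining $W$ on its torus. The torus consists of $2^d$ reflected copies of the box. On some copy, the average of the function $\nu1_{(A+B_n)^c}-Kf1_{A^c}$ is at least $W$. Restrict the maximizing set to that copy and view it as a union of cells. Let $\widetilde A\subseteq[0,1]^d$ be the union of these sets over all boxes.

By (4), a cell counted by $1_{(A+B_n)^c}$ is at distance more than $r$ from the part of $\widetilde A$ in its own box. The points within distance $r$ of another box have volume at most $2dr(b-1)\le\varepsilon$. Moreover,
$$
\mu(S\setminus\widetilde A)\le\mu(\{f=1\}\setminus\widetilde A)+\mu(S\cap\{f=0\}).
$$
Combining these facts,
$$
\overline W\le\Big(\tfrac1U\Pr[\operatorname{dist}(x^\star,\widetilde A)>r]-K\mu(S\setminus\widetilde A)\Big)+\varepsilon+K\mu(S\cap\{f=0\}).
$$

If $\mu(S\setminus\widetilde A)\le\delta$, the bracket is at most $\mathrm{RA}_\delta(S,r)/U$. Otherwise it is negative, since $K=1/\delta$.

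If $S$ fills a fraction $u$ of a cell, the expected fraction lying in $S\cap\{f=0\}$ is $u(1-u)^{\lceil K/\varepsilon\rceil}\le\varepsilon/K$. The last term therefore has expectation at most $\varepsilon$. This proves (8). ∎

### E. Proof of Theorem 1(b)

Assume $\eta\le1/2$. We prove both bounds with $10\eta$ in place of $\eta$. Set
$$
m:=\lceil\log(1/\eta)\rceil,\qquad \tau:=1+\sqrt{\tfrac12\log(2m/\eta)},\qquad r_0:=6\tau/\sqrt d,
$$
$$
b:=\lceil r_0/r\rceil,\qquad \rho_0:=b\rho,\qquad k:=\lfloor\eta/(m\rho_0)\rfloor,\qquad L:=\lceil me^{\sqrt{2k}}\rceil .
$$
Then $r_0\le br\le\rho_0\le(1+6\tau)/\Gamma$, and $d\ge\Gamma^2$. If $c$ is small enough and $\Gamma\ge1/c$, it follows that $r_0\le1/8$, $d\ge1/\eta$, and $k\ge c'\Gamma$ for some $c'=c'(\eta)>0$.

We first analyze the forest $S_0$ of Section V at radii $r_0$ and $\rho_0$, and then rescale.

**A good event.** Let $x$ be uniform, and let $I:=\{j:x\in V_j\}$. Let $\mathcal G$ be the event that all of the following hold.

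1. The set $I$ is nonempty.
2. The $\rho_0$-ball about $x$ in the cube lies inside $V_j$ for each $j\in I$, and is disjoint from $V_j$ for each $j\notin I$.
3. We have $|G_j(x)|\le\tau-1$ for each $j\in I$.
4. We have $\sum_ix_i(1-x_i)\ge d/12$.

The event $j\in I$ has probability $m/L$ and is independent of $x$, the tests and the sign vectors. Condition 1 therefore fails with probability at most $e^{-m}\le\eta$. By Hoeffding's inequality, condition 3 fails with probability at most $2me^{-2(\tau-1)^2}=\eta$. Each $x_i(1-x_i)$ has mean $1/6$ and variance $1/180$, so condition 4 fails with probability at most $1/d\le\eta$.

For condition 2, each test cuts the ball with probability at most $2\rho_0$. The probability that a tree in $I$ has such a test is at most $2m\rho_0k\le2\eta$. For any one tree, the expected number of patterns in the ball other than that of $x$ is at most $(1+2\rho_0)^k-1\le4\eta/m$. The probability that one of these is active in some tree is thus at most $4\eta$. In total, $\Pr(\mathcal G^c)\le9\eta$.

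**Decision-based attacks fail.** Consider an attack with $Q$ queries. Condition on $x$, the attack's random seed, the set $I$, and all trees outside $I$. Run the attack against $S':=\bigcup_{j\notin I}S_j$, and let $z^1,\dots,z^{Q+1}$ be its queries and output. These points are fixed by the conditioning.

For $j\in I$, the tests, the sign vector and the activity of patterns other than that of $x$ retain their original distribution. Fix a point $z\ne x$ and put $a:=\|z-x\|_1/d$. Then $z$ has the same pattern as $x$ with probability $(1-a)^k$. Since $\|z-x\|_2^2\le ad$, Hoeffding's inequality gives
$$
\Pr[G_j(z)-G_j(x)\ge1]\le e^{-1/(2a)} .
$$
A different pattern is active with probability $m/L$. Hence
$$
\Pr\big[z\in S_j,\ G_j(x)\le\tau-1\big]\le e^{-ka-1/(2a)}+\frac mL\le2e^{-\sqrt{2k}} .
$$
For $z=x$ this probability is zero.

Suppose that $\mathcal G$ holds and no $z^i$ lies in an $S_j$ with $j\in I$. Then the runs against $S_0$ and $S'$ coincide. By condition 2, the set $S'$ has no point within $\rho_0$ of $x$, so the attack fails. Since $\mathbb E|I|=m$, the success probability at radius $\rho_0$ is at most
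$$
9\eta+2m(Q+1)e^{-\sqrt{2k}} .
$$
For $Q\le e^{c\sqrt\Gamma}$ and $c$ small enough, this is at most $10\eta$.

**The vulnerability cannot be repaired.** Put $\kappa:=4r_0\le1/2$, and define
$$
M_j(x)_i:=x_i+\kappa\,w_{j,i}\,x_i(1-x_i).
$$
This is a bijection of the cube that moves each coordinate by at most $r_0$. On $\mathcal G$, each $j\in I$ satisfies $M_j(x)\in V_j$ and
$$
G_j(M_j(x))\ge-\tau+\kappa\sqrt d/12=\tau .
$$
So $M_j(x)\in S_j$. The clipped step $x+r_0w_j$ raises $G_j$ at least as much and also stays in $V_j$. This proves the claim about the signed-gradient step in Section V.

Let $p_j$ be the density of $M_j(x)$. A change of variables gives
$$
\|p_j\|^2=\Big(\int_0^1\frac{du}{1+\kappa(1-2u)}\Big)^d\le(1+\kappa^2)^d\le e^{576\tau^2}.
$$
Set $Z:=\sum_j1_{V_j}p_j$. At each point, the indicators $1_{V_j}$ are independent Bernoulli$(m/L)$ variables, independent of the sign vectors. Therefore
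$$
\mathbb E\|Z\|^2\le C_1:=(m+m^2)e^{576\tau^2}.
$$

Now fix the forest and any set $A$. If $\mathcal G$ holds and $\operatorname{dist}(x,A)>r_0$, then $M_j(x)\in V_j\cap(S_0\setminus A)$ for some $j$. A union bound and Cauchy–Schwarz give
$$
\Pr_x[\operatorname{dist}(x,A)>r_0]\le\Pr_x(\mathcal G^c)+\int_{S_0\setminus A}Z\,d\mu\le\Pr_x(\mathcal G^c)+\|Z\|\sqrt{\mu(S_0\setminus A)}. \tag{9}
$$

**Rescaling.** Define $\pi(x)_i:=\operatorname{dist}(bx_i,2\mathbb Z)$ and $S:=\pi^{-1}(S_0)$. The map $\pi$ is $b$-Lipschitz, and it maps each of $b^d$ equal tiles onto the cube by a similarity.

An attack on $S$ at radius $\rho$ yields an attack on $S_0$ at radius $\rho_0$ with the same number of queries. Indeed, lift the input to a uniformly random preimage, and apply $\pi$ to each query and to the output. The success probability against $S$ is therefore at most $10\eta$.

Finally, suppose $\mu(S\setminus A)\le\delta$. Apply (9) to the image of $A$ in each tile, use $br\ge r_0$, and average over the tiles by concavity of the square root. This gives
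$$
\mathrm{RA}_\delta(S,r)\le\Pr_x(\mathcal G^c)+\|Z\|\sqrt\delta .
$$
With $\delta:=\eta^2/C_1$, the expectation of the right side is at most $10\eta$. ∎
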